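# Sharp Instability Thresholds for Nesterov's ODE under Nonlinear Non-Conservative Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Jacobian $Q$ of a nonlinear, non-conservative driving term guarantees the stability of an equilibrium of Nesterov's ODE with damping $r/t$, $r\ge3$. For $p>1+2/r$, the equilibrium is stable for all fields $Qx+O(|x|^p)$ if and only if $Q$ has real positive eigenvalues and $r>2(m-1)+2m/(p-1)$, where $m$ is the size of the largest Jordan block of $Q$. In particular, an analytic, strongly monotone field can be unstable although its linearization is asymptotically stable. We also show that, in dimension at least two, the gradient of every smooth strongly convex function is destabilized by perturbations that are arbitrarily small in $C^{1,2/r}$. The exponent $2/r$ is optimal.

## I. Introduction

Nesterov's accelerated gradient method [1] has a continuous-time model due to Su, Boyd and Candès [2]. We study it in the form used by Ochoa, Abdelgalil and Poveda [3]:
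$$\ddot x+\frac3\tau\dot x+\mathcal G(x)=0,\qquad \dot\tau=\eta,\tag{1}$$
where $x\in\mathbb R^n$, $\tau(0)=T_0>0$ and $\eta\in(0,1]$. After a shift of time, the damping is $r/t$ with $r:=3/\eta$. In games and over directed networks the field $\mathcal G$ is usually not a gradient, and its zeros need not be stable for (1).

Earlier instability criteria concern linear fields $\mathcal G(x)=Qx$. The main theorem of [3] uses averaging, and assumes that the symmetric part of $Q$ has commensurate frequencies and exactly one repeated eigenvalue. The nonlinear case is left open there. For $r=3$, Paek [4] used Bessel functions to prove instability when $Q$ has an eigenvalue outside $[0,\infty)$, and convergence when $Q$ is diagonalizable with spectrum in $[0,\infty)$. That paper lists Jordan blocks, nonlinear fields and general $r$ as open directions. Sufficient conditions for convergence under gradient errors that decay in time are given in [5].

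Our first contribution addresses these three directions together. Let $m$ be the size of the largest Jordan block of $Q$, and let $p>1+2/r$. Theorem 5.2 states that the origin is stable for every field $Qx+O(|x|^p)$ if and only if
$$\operatorname{spec}(Q)\subset(0,\infty)\qquad\text{and}\qquad r>r_p(m):=2(m-1)+\frac{2m}{p-1}.\tag{2}$$
The threshold for linear fields is only $2(m-1)$. Between the two thresholds, the linearization is asymptotically stable and nonlinear terms can destabilize it. For the classical value $r=3$, all analytic fields with Jacobian $Q$ are stable exactly when $Q$ is similar to a symmetric positive definite matrix.

Our second contribution concerns the observation in [3] that small non-conservative terms can destabilize a gradient field. We show that no condition on the spectrum of the Hessian is needed. For $n\ge2$, every nondegenerate minimum of a $C^3$ function is destabilized by perturbations of arbitrarily small $C^{1,2/r}$ norm. This fails for every larger Hölder exponent (Corollary 5.5).

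The stability proofs use classical tools, and the main work lies in Theorems 4.3 and 4.4. These draw on several earlier ideas.

- We use the near-identity transformation of first-order averaging [6]. Sultanov [7], [8] has studied how nonlinear terms and resonances govern oscillators with decaying perturbations.
- On a Jordan block, the averaged system is a complex Emden–Fowler equation. For real positive solutions of such equations, the integral test behind (2) is classical [9, §16]. For blocks of size two in autonomous Hamiltonian systems, the role of the sign of a nonlinear coefficient goes back to Sokol'skii [10]. We control the complex equation with a twisted version of Rugh's complex cone [11].
- Theorem 4.4 adapts the instability of resonant Hamiltonians with indefinite energy, known since Levi-Civita and Cherry; see [12, Sec. 4].

Section II fixes notation, and Section III contains the averaging tools. Section IV proves the instability results. Section V proves the matching stability results and the characterization. Section VI gives examples, and Section VII concludes.

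## II. Preliminaries

Throughout, $\mathcal G\in C^1(\mathbb R^n,\mathbb R^n)$, $\mathcal G(0)=0$, $Q=D\mathcal G(0)$ and $N(x)=\mathcal G(x)-Qx$. For $p>1$, let $\mathcal F_p(Q)$ be the class of such fields with $N(x)=O(|x|^p)$ as $x\to0$. We write $m(Q)$ for the size of the largest Jordan block of $Q$, and $Q_s,Q_a$ for its symmetric and skew-symmetric parts. If $\operatorname{spec}(Q)\subset(0,\infty)$, the *frequencies* $\omega_1,\dots,\omega_n>0$ are the square roots of the eigenvalues, counted with multiplicity.

The letters $c,C$ denote positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on the field, $p$ and $r$. They never depend on the parameters $\varepsilon,\delta,T$ used in the proofs, whereas $c_\delta$ may. We write $f\asymp g$ for $cg\le f\le Cg$.

With $t=\tau/\eta$ and $y=(x,\dot x)$, equation (1) becomes
$$\dot y=A(t)y-\begin{pmatrix}0\\N(x)\end{pmatrix},\qquad A(t)=A_0+\frac{A_1}t,\qquad A_0=\begin{pmatrix}0&I\\-Q&0\end{pmatrix},\quad A_1=\begin{pmatrix}0&0\\0&-rI\end{pmatrix},\tag{3}$$
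for $t\ge t_0:=T_0/\eta$.

**Definition 2.1.** The origin is *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that $|y(t_0)|<\delta$ implies $|y(t)|<\varepsilon$ for all $t\ge t_0$. Otherwise it is *unstable*. $\square$

By continuous dependence in both time directions, $t_0$ may be replaced by any fixed positive time. Thus our instability results hold for each fixed $T_0$. Our stability results are local, and are not claimed to be uniform in $T_0$.

Instability is always visible in $x$ alone. Indeed, if $|x|\le\varepsilon\le1$ for $t\ge1$, then integrating $\frac d{dt}(t^r\dot x)=O(\varepsilon t^r)$ twice over $[t,t+1]$ gives $|\dot x|\le C\varepsilon$.

## III. Nesterov's ODE: Preparation for Averaging

Put $u=t^{r/2}x$, $\nu=r(r-2)/4$ and $\sigma=(p-1)r/2$. Then
$$\ddot u+Qu=\nu t^{-2}u-t^{r/2}N(x).\tag{4}$$
Suppose that $\mathcal G$ maps a subspace $\mathcal E$ into itself, and that $Q|_{\mathcal E}=\Omega^2$ with $\Omega$ real and invertible. For solutions in $\mathcal E$, the variable $\zeta=u-i\Omega^{-1}\dot u$ satisfies
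$$\dot\zeta=i\Omega\zeta+i\Omega^{-1}\big(t^{r/2}N(x)-\nu t^{-2}u\big),\qquad u=\operatorname{Re}\zeta.\tag{5}$$
For $t\ge1$, the map $y\mapsto\zeta$ is a real-linear isomorphism with $|\zeta|\asymp t^{r/2}|y|$.

**Lemma 3.1.** Let $f(z,t)$ be $C^1$ in the real sense, periodic in $t$, and positively homogeneous of degree $p$ in $z\in\mathbb C^d$. Let $\bar f(z)$ be its mean in $t$, and set $P(z,t)=\int_T^t(f(z,s)-\bar f(z))\,ds$. Then $|P|\le C|z|^p$, and along any $C^1$ curve $z(t)$,
$$\frac d{dt}\big[t^{-\sigma}P(z,t)\big]=t^{-\sigma}\big(f(z,t)-\bar f(z)\big)+O\Big(t^{-\sigma}|z|^{p-1}\big(|z|/t+|\dot z|\big)\Big).$$

*Proof.* The integrand has mean zero, so $P$ equals an integral over at most one period. Homogeneity gives $|P|\le C|z|^p$ and $\|D_zP\|\le C|z|^{p-1}$. Now apply the chain rule. ∎

The next lemma will show that the accumulated averaging error stays small, however long a solution takes to escape.

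**Lemma 3.2.** Let $T=1/\varepsilon$, and let $\mu:[T,T^*)\to(0,\varepsilon)$ satisfy $\dot\mu\ge c\mu^2-C\mu/t$. Put $g=\max\{\mu,1/t\}$. Then $\int_T^{T^*}g^2\,dt\le C\varepsilon$. If $T^*=\infty$, then $t\mu(t)$ does not tend to infinity.

*Proof.* Young's inequality gives $\dot\mu\ge c\mu^2-Ct^{-2}$, and integration proves the first claim. If $t\mu\to\infty$, then eventually $\dot\mu\ge c\mu^2$, which contradicts $\mu<\varepsilon$. ∎

## IV. Instability under Nonlinear Mappings

We begin with the case covered by the classical Lyapunov–Chetaev argument.

**Proposition 4.1.** If $Q$ has an eigenvalue outside $[0,\infty)$, then the origin is unstable for every $\mathcal G\in\mathcal F_p(Q)$.

*Proof.* The eigenvalues of $A_0$ are $\pm\sqrt{-\lambda}$ with $\lambda\in\operatorname{spec}(Q)$, so one has positive real part. Choose $\theta>0$ so that $B=A_0-\theta I$ has an eigenvalue with positive real part and none on the imaginary axis. Solving Lyapunov equations on the stable and unstable subspaces of $B$ gives a symmetric $\Gamma$ with $B^\top\Gamma+\Gamma B\succ0$, for which $V=y^\top\Gamma y$ takes positive values.

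For large $T$ and small $\varepsilon$, (3) gives $\dot V\ge2\theta V$ whenever $t\ge T$ and $|y|\le\varepsilon$. Hence every solution that starts in this ball with $V(y(T))>0$ leaves it. ∎

For Jordan blocks we need a positivity property of a complex linear system.

**Lemma 4.2.** Let $m\ge2$, $|\kappa|=1$ and $\operatorname{Re}\kappa\ge0$. Let $\alpha_1=\dots=\alpha_{m-1}=1$ and $\alpha_m=a(t)\ge0$, with $a$ piecewise continuous. Let $\Psi$ be the transition matrix of
$$\dot v_k=\alpha_kv_{k+1}\quad(1\le k\le m),\qquad v_{m+1}:=\kappa v_1.\tag{6}$$
Let $v$ be the solution with $v(0)=(0,\dots,0,\delta)$, $\delta>0$, and put $\rho_k=|v_k|$. Then each $\rho_k$ is nondecreasing, and for $0\le s\le t$ and $1\le j,k\le m$:

(a) $\rho_k(t)^2\ge\rho_k(s)^2+\rho_{k+1}(s)^2\big(\int_s^t\alpha_k\big)^2$;

(b) $\frac12\frac d{dt}\rho_1(t)^2\ge(t-s)\rho_2(s)^2$;

(c) $|\Psi_{jk}(t,s)|\,\rho_k(s)\le\rho_j(t)$.

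*Proof.* Extend the indices to $\mathbb Z$ by $v_{k+m}=\kappa v_k$ and $\alpha_{k+m}=\alpha_k$. The quantities $X_{kl}=\operatorname{Re}(\bar v_kv_l)$ satisfy
$$\dot X_{kl}=\alpha_kX_{k+1,l}+\alpha_lX_{k,l+1},\qquad X_{kl}=X_{lk}=X_{k+m,l+m},\qquad X_{k,k+m}=(\operatorname{Re}\kappa)X_{kk}.$$
Hence the entries with $1\le k\le m$ and $0\le l-k\le m-1$ form a vector $X$ that solves a closed linear system with nonnegative coefficients. Such a system preserves the entrywise order. Since $X(0)\ge0$, all entries are nonnegative and nondecreasing.

In particular, $\dot X_{k,k+1}\ge\alpha_k\rho_{k+1}^2$, so $X_{k,k+1}(t)\ge\rho_{k+1}(s)^2\int_s^t\alpha_k$. Together with $\frac d{dt}\rho_k^2=2\alpha_kX_{k,k+1}$, this gives (a) and (b).

For (c), let $\tilde v$ solve (6) with $\tilde v_k(s)=\rho_k(s)$ and all other components zero at time $s$. Its vector $\tilde X$ satisfies $\tilde X(s)\le X(s)$. Therefore $|\tilde v_j(t)|^2\le\rho_j(t)^2$. ∎

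Let $S$ be the $m\times m$ shift, given by $(Sx)_k=x_{k+1}$ for $k<m$ and $(Sx)_m=0$. For $\omega>0$, a Jordan block with eigenvalue $\omega^2$ is similar to $(\omega I+S)^2$.

**Theorem 4.3.** Let $p>1$, $m\ge2$ and $\gamma=m/(p-1)$. Suppose that $\mathcal G\in\mathcal F_p(Q)$ maps an $m$-dimensional subspace $\mathcal E$ into itself. Suppose that, in some linear coordinates $x=(x_1,x')$ on $\mathcal E$, we have $Q|_{\mathcal E}=(\omega I+S)^2$ with $\omega>0$, and
$$N_m(x)=\lambda|x_1|^{p-1}x_1+O\big(|x|^{p-1}|x'|+|x|^{p+1/\gamma}\big).\tag{7}$$
Assume that $\lambda\ne0$ if $m$ is odd, and that $(-1)^{m/2}\lambda>0$ if $m$ is even. If $r\le r_p(m)$, then the origin is unstable.

*Proof. Step 1 (The Comparison System).* Use (5) with $\Omega=\omega I+S$, and put $z_k=i^{k-1}e^{-i\omega t}\zeta_k$. With $z_{m+1}:=0$,
$$\dot z_k=z_{k+1}+i^ke^{-i\omega t}\Big[\Omega^{-1}\big(t^{r/2}N(x)-\nu t^{-2}u\big)\Big]_k.\tag{8}$$
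The matrix $\Omega^{-1}$ is upper triangular with diagonal entries $1/\omega$. The leading term of (7) therefore contributes $t^{-\sigma}f(z_1,t)$ to $\dot z_m$, where
$$f(z_1,t)=i^m\lambda\omega^{-1}e^{-i\omega t}|u_1|^{p-1}u_1,\qquad u_1=\operatorname{Re}(z_1e^{i\omega t}).$$
Its mean is $\bar f(z_1)=\kappa a_0|z_1|^{p-1}z_1$, with
$$\kappa=i^m\operatorname{sgn}\lambda\in\{1,i,-i\},\qquad a_0=\frac{|\lambda|}{2\pi\omega}\int_0^{2\pi}|\cos\theta|^{p+1}d\theta>0.$$

Let $\varepsilon\in(0,1)$ be small and put $T=1/\varepsilon$. For small $\delta>0$, consider the solution with $z_k(T)=\delta T^{m-k}/(m-k)!$. With $P$ from Lemma 3.1, define
$$w_k=z_k\quad(k<m),\qquad w_m=z_m-t^{-\sigma}P(z_1,t).$$
Put $a(t)=0$ for $t<T$ and $a(t)=a_0t^{-\sigma}|z_1(t)|^{p-1}$ for $t\ge T$. Let $v$ and $\rho_k$ be given by Lemma 4.2 for this function $a$. Then $v(T)=w(T)$. Define
$$\mu=(t^{-r/2}\rho_1)^{1/\gamma},\qquad g=\max\{\mu,1/t\},$$
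so that $\mu^m=t^{-\sigma}\rho_1^{p-1}$.

Let $[T,T^*)$ be the maximal interval on which the solution exists and
$$\mu<\varepsilon,\qquad |w_k-v_k|<\rho_k/2\quad(1\le k\le m).\tag{9}$$
On this interval, $g\le\varepsilon$ and $a\asymp\mu^m$. In particular $a\le C$. By Gronwall's inequality, for all $\delta$ sufficiently small in terms of $\varepsilon$, we have $T^*>T$ and
$$\mu(t)\le1/t\qquad\text{for }T\le t<\min\{2T,T^*\}.\tag{10}$$

*Step 2 (Size of the Components).* We claim that on $[T,T^*)$,
$$\rho_k\asymp g^{k-1}\rho_1\quad(1\le k\le m),\qquad \dot\rho_1\ge cg\rho_1.\tag{11}$$
Fix $t$, and freeze $g=g(t)$. Put $s_j=t-(4-j)/(8g)$ for $0\le j\le3$, so that $s_0\ge t/2$. Let $M(s)=\max_kg^{1-k}\rho_k(s)$.

Split $[s_j,s_{j+1}]$ into $m$ equal parts and apply Lemma 4.2(a) on successive parts. This gives
$$\rho_k(s_{j+1})\ge cg^{k-l}\rho_l(s_j),\qquad1\le k\le l\le m.\tag{12}$$
Since $\rho_1$ is nondecreasing, $\mu(s)\le C\mu(t)$ on $[s_0,t]$, and so $a\le Cg^m$ there. On this interval the vector $(g^{1-k}v_k)_k$ solves a linear system with coefficients $O(g)$. Hence $M(t)\le CM(s_0)$, and (12) yields
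$$\rho_1(s_1)\ge cM(t).\tag{13}$$

Next we show that $\rho_m(s_2)\ge cg^{m-1}M(t)$. There are two cases.

- Suppose $g=1/t$. For $k<m$ we have $v_k(0)=0$, so monotonicity gives $\rho_k(s)\le s\rho_{k+1}(s)$. Thus $\rho_m(s_2)\ge t^{1-m}\rho_1(s_2)$, and (13) applies.
- Suppose $g=\mu(t)>1/t$. By (10), $s_0\ge T$. By (13), $\mu(s)\ge c\mu(t)$ on $[s_1,s_2]$, so $a\ge cg^m$ there. Lemma 4.2(a) with $k=m$, together with (13), gives the bound.

By (12), we now have $\rho_k(s_3)\ge cg^{k-1}M(t)$ for every $k$. Since $\rho_k(s_3)\le\rho_k(t)\le g^{k-1}M(t)$, the first part of (11) follows. Lemma 4.2(b) with $s=s_3$ gives the second part.

From (11),
$$\gamma\frac{\dot\mu}\mu=\frac{\dot\rho_1}{\rho_1}-\frac r{2t}\ge c\mu-\frac r{2t}.$$
So Lemma 3.2 applies to $\mu$.

*Step 3 (The Averaging Error).* We have $|z_m-w_m|\le C\mu^m\rho_1$. By (9) and (11), $|z_k|\le Cg^{k-1}\rho_1$ for all $k$. Consequently $|x|\le C\mu^\gamma$ and $|x'|\le Cg\mu^\gamma$, and therefore
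$$t^{r/2}|N(x)|\le Cg^m\rho_1,\qquad t^{r/2}\big|N_m(x)-\lambda|x_1|^{p-1}x_1\big|\le Cg^{m+1}\rho_1.$$
Since $\Omega^{-1}$ is upper triangular, the term containing $\nu$ in the $k$th equation of (8) is $O(g^{k+1}\rho_1)$.

For $k<m$ we have $g^m\le g^{k+1}$, so
$$\dot w_k=w_{k+1}+O(g^{k+1}\rho_1).$$
In particular $|\dot z_1|\le Cg\rho_1$. Lemma 3.1 then gives
$$\dot w_m=\kappa aw_1+O(g^{m+1}\rho_1).$$
By (11), $w$ solves (6) up to errors $d_k$ with $|d_k|\le Cg^2\rho_k$. Variation of constants, Lemma 4.2(c) and Lemma 3.2 give
$$|w_j(t)-v_j(t)|\le\sum_k\int_T^t|\Psi_{jk}(t,s)|\,|d_k(s)|\,ds\le C\rho_j(t)\int_T^tg^2\,ds\le C\varepsilon\rho_j(t).\tag{14}$$
Fix $\varepsilon$ so small that $C\varepsilon\le1/4$ in (14).

*Step 4 (Escape).* Suppose that $T^*=\infty$. Splitting $[t/2,t]$ as in the proof of (12) gives $\rho_1(t)\ge ct^{m-1}\rho_m(t/2)$. The hypothesis $r\le r_p(m)$ says that $m-1-r/2\ge-\gamma$. Hence
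$$t\mu(t)\ge c\,\rho_m(t/2)^{1/\gamma}.\tag{15}$$
Since $\rho_m\ge\delta$, we obtain $\rho_1\ge c_\delta t^{m-1}$ and $a\ge c_\delta t^{-m}$. Lemma 4.2(a) now gives
$$\rho_m(2t)^2\ge\rho_m(t)^2+c_\delta\qquad(t\ge T).$$
So $\rho_m\to\infty$, and (15) contradicts Lemma 3.2.

Thus $T^*<\infty$. The solution extends beyond $T^*$, because $|y|\asymp\mu^\gamma$ on $[T,T^*)$. By (14), the condition in (9) that fails at $T^*$ is $\mu<\varepsilon$. Hence $|y(T^*)|\ge c\varepsilon^\gamma$ for all small $\delta$, whereas $y(T)\to0$ as $\delta\to0$. ∎

A diagonalizable Jacobian requires a different mechanism, which uses two modes.

**Theorem 4.4.** Let $Q$ be diagonalizable with positive eigenvalues, and suppose that two of its frequencies have a rational ratio. Let $1<p\le1+2/r$, that is, $r\le r_p(1)$. Then there is a field $F$, positively homogeneous of degree $p$ and locally $C^{1,p-1}$, such that the origin is unstable for $\mathcal G(x)=Qx+bF(x)$ for every $b>0$.

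*Proof. Step 1 (Construction of the Field).* Call the two frequencies $\omega_1,\omega_2$. Let $\mathcal E$ be the plane spanned by two corresponding independent eigenvectors, with coordinates $(x_1,x_2)$. On $\mathcal E$, set
$$U=(x_1^2+x_2^2)^{(p+1)/2}-\lambda|x_1|^{p+1},\qquad F=(\omega_1^2\partial_1U,\,-\omega_2^2\partial_2U).$$
Extend $F$ to $\mathbb R^n$ by composing it with a linear projection onto $\mathcal E$. It has the stated homogeneity and regularity.

Let $h(\xi,\psi)$ be the mean in $t$ of $U(\cos\omega_1t,\xi\cos(\omega_2t+\psi))$. The term containing $\lambda$ only adds to $h$ a fixed nonzero multiple of $\lambda$. By Lemma A.2, the periodic function $h(1,\cdot)$ is nonconstant. We can therefore choose $\psi_*$, and then $\lambda$, so that
$$\partial_\psi h(1,\psi_*)>0,\qquad h(1,\psi_*)=0.$$
Put $I_1=\xi^2-1$ and $I_2=h(\xi,\psi)$. Let $\mathcal V$ be an open disc centred at $(1,\psi_*)$, so small that $\frac12\le\xi\le2$ and $\partial_\psi h\ge c$ on its closure. There $(I_1,I_2)$ vanishes only at the centre, so $|I_1|+|I_2|\ge c$ on $\partial\mathcal V$.

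*Step 2 (The Average System).* Use (5) with $\Omega=\operatorname{diag}(\omega_1,\omega_2)$, and put $z_j=e^{-i\omega_jt}\zeta_j$. Then
$$\dot z=t^{-\sigma}f(z,t)+O(t^{-2}|z|),\qquad f_j=\pm ib\omega_je^{-i\omega_jt}\partial_jU(u),\qquad u_j=\operatorname{Re}(z_je^{i\omega_jt}),$$
with the upper sign for $j=1$. The function $f$ is periodic in $t$. If $H(z)$ denotes the mean of $U(u)$, then $\bar f_j=\pm2ib\omega_j\,\partial H/\partial\bar z_j$. Hence $H$ is constant along the flow of $\bar f$.

In polar coordinates $z_j=R_je^{i\theta_j}$, a shift of time gives
$$H=R_1^{p+1}h(\xi,\psi),\qquad\xi=R_2/R_1,\qquad\psi=\theta_2-\omega_2\theta_1/\omega_1.$$
Denoting derivatives along $\bar f$ by a prime, we find for both $j=1$ and $j=2$ that
$$R_jR_j'=\mp b\omega_j\,\partial_{\theta_j}H=b\omega_2R_1^{p+1}\partial_\psi h.$$
So $R_2^2-R_1^2$ is also constant along the flow of $\bar f$.

*Step 3 (The Original System).* Let $\varepsilon\in(0,1)$ be small, and put $T=1/\varepsilon$. For small $\delta>0$, take $z(T)=\delta(1,e^{i\psi_*})$, and define $w=z-t^{-\sigma}P(z,t)$. From now on $R_j,\theta_j,\xi,\psi$ refer to $w$, with the angles chosen continuously. Put $\mu=t^{-\sigma}R_1^{p-1}$ and $g=\max\{\mu,1/t\}$.

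Let $[T,T^*)$ be the maximal interval on which the solution exists and
$$|z|<2|w|,\qquad R_1>0,\qquad(\xi,\psi)\in\mathcal V,\qquad\mu<\varepsilon.$$
There $|z-w|\le C\mu|w|$ and $|\dot z|\le Cg|w|$. Lemma 3.1 and the bound $\|D\bar f(z)\|\le C|z|^{p-1}$ give
$$\dot w=t^{-\sigma}\bar f(w)+O(g^2|w|).$$
Recall that $I_1=(R_2^2-R_1^2)/R_1^2$ and $I_2=H/R_1^{p+1}$. With $\Lambda:=b\omega_2\mu\,\partial_\psi h\ge c\mu$, Step 2 yields
$$\frac{\dot R_1}{R_1}=\Lambda+O(g^2),\qquad\dot I_1=-2\Lambda I_1+O(g^2),\qquad\dot I_2=-(p+1)\Lambda I_2+O(g^2).$$
Since $g^2\le\varepsilon\mu+1/t$, the first equation gives $\dot\mu\ge c\mu^2-C\mu/t$ when $\varepsilon$ is small. Lemma 3.2 and $I_1(T)=I_2(T)=0$ then imply
$$|I_1|+|I_2|\le C\varepsilon,\qquad R_1(t)\ge c\delta\exp\Big(c\int_T^t\mu\,ds\Big).\tag{16}$$
Fix $\varepsilon$ small. Then $\mu<\varepsilon$ is the only condition that can fail at a finite $T^*$.

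Suppose that $T^*=\infty$. Since $\sigma\le1$, (16) gives $\mu\ge c_\delta/t$. A second use of (16) gives $R_1\to\infty$. Hence $t\mu\to\infty$, contrary to Lemma 3.2. Therefore $T^*<\infty$ and $\mu(T^*)=\varepsilon$. This means that $|y(T^*)|\ge c\varepsilon^{1/(p-1)}$ for all small $\delta$. ∎

## V. Precluding Instability via Damping

We call $Q$ *nonresonant* if its eigenvalues are positive and $\omega_i\ne\omega_j+\omega_k$ for all $i,j,k$, where $j=k$ is allowed.

**Theorem 5.1.** Let $\operatorname{spec}(Q)\subset(0,\infty)$ and $m=m(Q)$. Suppose that one of the following holds:

(i) $\mathcal G\in\mathcal F_p(Q)$ and $r>r_p(m)$;

(ii) $\mathcal G$ is $C^3$, $Q$ is nonresonant, and $r>r_3(m)=3m-2$.

Then the origin is stable, and every solution with $|y(1)|$ sufficiently small satisfies
$$|y(t)|\le C|y(1)|\,t^{-(r/2-m+1)}\qquad(t\ge1).$$

*Proof.* Put $d=r/2-m+1>0$. The inequality $r>r_p(m)$ is equivalent to $r/2-pd<-1$.

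In case (i), let $M(t)=\max_{1\le s\le t}s^d|y(s)|$. While $M\le1$, Lemma A.1 and variation of constants give
$$M(t)\le C|y(1)|+CM(t)^p\int_1^\infty s^{r/2-pd}\,ds.$$
The integral is finite. By continuity, $M(t)\le2C|y(1)|$ for all $t$ if $|y(1)|$ is small.

In case (ii), write (3) as $\dot y=A(t)y+q(y)+O(|y|^3)$ with $q$ homogeneous quadratic. On the space of homogeneous quadratic maps, define
$$L_jh=Dh(y)A_jy-A_jh(y),\qquad j=0,1.$$
Putting $A_0$ in complex triangular form shows that the eigenvalues of $L_0$ have the form $i(\pm\omega_j\pm\omega_k\pm\omega_l)$. By nonresonance, $L_0$ is invertible.

Fix an integer $K\ge r/2$, and define
$$L_0h_0=-q,\qquad L_0h_{j+1}=jh_j-L_1h_j,\qquad\tilde y=y+\sum_{j=0}^Kt^{-j}h_j(y).$$
For small $y$ and $t\ge1$ we have $|\tilde y|\asymp|y|$. On differentiating, the quadratic terms telescope:
$$\dot{\tilde y}=A(t)\tilde y+t^{-K-1}(L_1h_K-Kh_K)(y)+O(|y|^3).$$
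Now let $M(t)=\max_{1\le s\le t}s^d|\tilde y(s)|$. Both $s^{r/2-K-1-2d}$ and $s^{r/2-3d}$ are integrable on $[1,\infty)$. As before, $M\le C|y(1)|+C(M^2+M^3)$ while $M$ is small, and continuity completes the proof. ∎

We can now state the main result.

**Theorem 5.2.** Let $Q\in\mathbb R^{n\times n}$, $r\ge3$ and $p>1+2/r$. The following are equivalent:

(a) the origin is stable for every $\mathcal G\in\mathcal F_p(Q)$;

(b) $\operatorname{spec}(Q)\subset(0,\infty)$ and $r>r_p(m(Q))$.

If (b) fails, there is $W\in C^2(\mathbb R^n)$, with bounded Hessian and $\nabla W=O(|x|^p)$, such that the origin is unstable for $Qx+b\nabla W(x)$ for every $b>0$. The function $W$ is real analytic if $p$ is an odd integer, and has a locally Lipschitz Hessian if $p=2$.

The equivalence of (a) and (b) also holds for $1<p\le1+2/r$, except possibly when $Q$ is diagonalizable with positive eigenvalues and no two frequencies have a rational ratio.

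*Proof.* Theorem 5.1(i) shows that (b) implies (a). Suppose that (b) fails, and put
$$\phi(s)=\frac{s^{p-1}}{1+s^{p-1}}.$$
For $0\le j\le3$ and $s>0$ we have $|s^j\phi^{(j)}(s)|\le C\min\{s^{p-1},1\}$. Hence any product of $\phi(|x|)$ with a quadratic form has the bounds and the finite regularity claimed for $W$. For odd $p$, such a product is a rational function with positive denominator, and so is analytic.

*Case 1: $Q$ has an eigenvalue outside $[0,\infty)$.* Take $W=0$ and apply Proposition 4.1.

*Case 2: $Qe=0$ for a unit vector $e$.* Take $W=-\phi(|x|)\langle e,x\rangle^2$. The line spanned by $e$ is invariant, and $x=\xi e$ with $\xi>0$ satisfies
$$\frac d{dt}(t^r\dot\xi)=bt^r\frac d{d\xi}\big(\xi^2\phi(\xi)\big)>0.$$
The solution with $\xi(1)=\delta\in(0,1)$ and $\dot\xi(1)=0$ is increasing. While $\xi\le1$, the right-hand side is at least $c_\delta t^r$. So $\xi$ reaches $1$, however small $\delta$ is.

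*Case 3: the spectrum is positive, $m=m(Q)\ge2$ and $r\le r_p(m)$.* Let $\mathcal E$ be the subspace of a Jordan block of size $m$. Choose a basis $e_1,\dots,e_m$ in which $Q|_{\mathcal E}=(\omega I+S)^2$, and let $\ell_1,\dots,\ell_m\in\mathcal E$ be the dual basis. Take
$$W=\pm\phi(|x|)\langle\ell_1,x\rangle\langle\ell_m,x\rangle.$$
For $x=\sum_kx_ke_k\ne0$,
$$\pm\nabla W=\phi(|x|)(x_1\ell_m+x_m\ell_1)+\phi'(|x|)\,x_1x_m\frac x{|x|}\in\mathcal E.$$
The $m$th coordinate of this vector is
$$|\ell_m|^2|x|^{p-1}x_1+O\big(|x|^{p-1}|x'|+|x|^{2p-1}\big).$$
The function $|x|^{p-1}x_1$ has gradient $O(|x|^{p-1})$, so it differs from $|e_1|^{p-1}|x_1|^{p-1}x_1$ by $O(|x|^{p-1}|x'|)$. Also $2p-1\ge p+1/\gamma$. Thus (7) holds with $\lambda=\pm b|\ell_m|^2|e_1|^{p-1}$. With the appropriate sign, Theorem 4.3 applies.

*Case 4: the spectrum is positive, $m(Q)=1$ and $r\le r_p(1)$.* This case occurs only if $p\le1+2/r$. Theorem 4.4 covers it whenever two frequencies have a rational ratio. ∎

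If $Q_s\succ0$ and $b$ is small, the unstable field in Cases 1–3 equals $\nabla J+Q_ax$, where $J=\frac12x^\top Q_sx+bW$ is strongly convex with Lipschitz gradient. It therefore meets the monotonicity and Lipschitz conditions of [3, Assumption 3.2(i),(ii)].

**Corollary 5.3 (Smooth fields).** Consider fields that vanish at the origin and have Jacobian $Q$ there.

(i) Let $\eta\in[3/4,1]$. The origin is stable for all real analytic such fields if and only if $Q$ is diagonalizable with positive eigenvalues.

(ii) Let $Q$ be nonresonant. The origin is stable for all real analytic such fields, or equivalently for all $C^3$ such fields, if and only if $r>3m(Q)-2$.

(iii) The origin is stable for all such fields with locally Lipschitz Jacobian if and only if $\operatorname{spec}(Q)\subset(0,\infty)$ and $r>4m(Q)-2$.

*Proof.* In (i), we have $r_2(1)=2<r\le4\le r_3(m)$ for every $m\ge2$. Apply Theorem 5.2 with $p=2$ for sufficiency and with $p=3$ for necessity. For (ii), use Theorem 5.1(ii) and Theorem 5.2 with $p=3$. Part (iii) follows from Theorem 5.2 with $p=2$. ∎

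The next corollary answers the question in [4, Remark 1].

**Corollary 5.4 (Linear fields).** For $\mathcal G(x)=Qx$, the origin is stable if and only if $\operatorname{spec}(Q)\subset[0,\infty)$, all Jordan blocks for the eigenvalue $0$ have size one, and $r\ge2(m(Q)-1)$.

*Proof.* By Proposition 4.1 we may assume that $\operatorname{spec}(Q)\subset[0,\infty)$. We treat each block separately.

A zero block of size one has the bounded solutions $1$ and $t^{1-r}$. If $Qe_2=e_1\neq0$ and $Qe_1=0$, then $e_2-t^2e_1/(2r+2)$ is an unbounded solution.

On a positive block of size $m$, Lemma A.1 gives $|y|=O(t^{m-1-r/2})$. For $m\ge2$ this order is attained. To see this, repeat Steps 1 and 3 of the proof of Theorem 4.3 with $N=0$, $a=0$, $w=z$, $g=1/t$ and no condition on $\mu$. Here (11) holds because $\rho_k=\delta t^{m-k}/(m-k)!$. Estimate (14) gives $|z_1|\ge\rho_1/2$ for all $t\ge T$. ∎

**Corollary 5.5 (Perturbations of a gradient).** Let $n\ge2$ and $\beta\in(0,1]$. Let $J\in C^3(\mathbb R^n)$ satisfy $\nabla J(0)=0$ and $Q_0:=\nabla^2J(0)\succ0$.

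(i) If $\beta\le2\eta/3$, there are compactly supported fields $\Delta$, with $\Delta(0)=0$ and arbitrarily small $C^{1,\beta}$ norm, such that the origin is unstable for $\nabla J+\Delta$.

(ii) If $\beta>2\eta/3$ and $Q_0$ has simple eigenvalues, the origin is stable for $\nabla J+\Delta$ whenever $\Delta(0)=0$ and the $C^{1,\beta}$ norm of $\Delta$ is sufficiently small.

*Proof.* Put $p=1+\beta$, and note that $2\eta/3=2/r$.

For (i), choose a symmetric $Q\succ0$ close to $Q_0$ with two frequencies in rational ratio. Let $F$ be given by Theorem 4.4. Let $\chi$ be a smooth compactly supported function equal to $1$ near the origin, and set
$$\Delta(x)=\chi(x/\varrho)\big(Q_0x-\nabla J(x)\big)+\chi(x)\big((Q-Q_0)x+bF(x)\big).$$
Near the origin $\nabla J+\Delta=Qx+bF$, so the origin is unstable.

The first summand is $O(\varrho^2)$, with first derivatives $O(\varrho)$ and second derivatives $O(1)$. Its $C^{1,\beta}$ norm is therefore $O(\varrho^{1-\beta})$, which tends to zero with $\varrho$. The second summand is made small by choosing first $Q$ and then $b$.

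For (ii), a real matrix sufficiently close to $Q_0$ has simple positive eigenvalues. Hence Theorem 5.1(i) applies with $Q=Q_0+D\Delta(0)$ and $m=1$. ∎

## VI. Examples

*Instability with a Stable Linearization.* For any $\epsilon>0$, let
$$\mathcal G(x)=(x_1+\epsilon x_2,\ x_2-x_1^3).$$
In the coordinates $(x_1,\epsilon x_2/2)$ we have $Q=(I+S)^2$, and (7) holds with $m=2$, $p=3$ and $\lambda=-\epsilon/2$. Since $r_3(2)=4$, Theorems 4.3 and 5.1 show that the origin is unstable exactly when $\eta\ge3/4$. Yet by Lemma A.1, all solutions of the linearization are $O(t^{-1/2})$ for every $\eta\in(0,1]$.

*The Linear Setting of [3].* Suppose that the compression of $Q_a$ to an eigenspace of $Q_s$, with eigenvalue $q$, is nonzero. This compression has an eigenvalue $i\theta\ne0$. By first-order perturbation theory for semisimple eigenvalues [13, Ch. II], $Q_s+\epsilon Q_a$ has an eigenvalue $q+i\epsilon\theta+o(\epsilon)$. For small $\epsilon\ne0$, Proposition 4.1 gives instability for every field in $\mathcal F_p(Q_s+\epsilon Q_a)$. This is the mechanism identified in [3].

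The condition on the compression cannot be replaced by the requirement in [3, Theorem 4.2] that all off-diagonal entries of $Q_a$ be nonzero. Take
$$Q_s=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad Q_a=\frac1{\sqrt3}\begin{pmatrix}0&2&1\\-2&0&-1\\-1&1&0\end{pmatrix}.$$
Here $\operatorname{spec}(Q_s)=\{1,1,4\}$ and $\|Q_a\|=\sqrt2\le\|Q_s\|^{1/2}$, so the hypotheses of that theorem hold as written. However, $(1,1,-2)$ is an eigenvector of $Q$ with eigenvalue $1$. Its orthogonal complement is invariant, and there $Q$ has trace $5$ and determinant $6$. Thus $\operatorname{spec}(Q)=\{1,2,3\}$, and the origin is stable.

## VII. Conclusions and Future Directions

For remainders of order $p>1+2/r$, condition (2) is necessary and sufficient for the Jacobian to guarantee stability of Nesterov's ODE. The boundary case belongs to the unstable side. The same analysis identifies $2/r$ as the critical Hölder exponent for robustness of a gradient field with simple Hessian spectrum.

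Two finer questions remain open. For analytic fields with a resonance $\omega_i=\omega_j+\omega_k$, our results do not decide the range $3m-2<r\le4m-2$. For $p\le1+2/r$, they do not cover a fixed diagonalizable Jacobian whose frequencies are pairwise incommensurate.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** Let $\operatorname{spec}(Q)\subset(0,\infty)$ and $m=m(Q)$. The transition matrix $\Phi$ of $\dot y=A(t)y$ satisfies
$$\|\Phi(t,s)\|\le Cs^{r/2}t^{m-1-r/2}\qquad(1\le s\le t).$$

*Proof.* Fix $t$, and multiply the $k$th vector of each Jordan chain by $t^{1-k}$. This gives $Q=B(D+t^{-1}Z)B^{-1}$, where $D\succ0$ is a fixed diagonal matrix, $\|Z\|\le1$ and $\|B\|\,\|B^{-1}\|\le Ct^{m-1}$.

Let $u$ solve (4) with $N=0$. Put $v=B^{-1}u$ and $E=|\dot v|^2+\langle Dv,v\rangle$. At each time $\theta\in[s,t]$ we have $\dot E\le C(t^{-1}+\theta^{-2})E$. Hence $E(t)\le CE(s)$, and so
$$|(u,\dot u)(t)|\le Ct^{m-1}|(u,\dot u)(s)|.$$
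The claim follows because $|(u,\dot u)(\theta)|\asymp\theta^{r/2}|y(\theta)|$ for $\theta\ge1$. ∎

**Lemma A.2.** Let $1<p<3$, and let $k\omega_1=l\omega_2$ with positive integers $k,l$. Then the mean in $t$ of
$$\big(\cos^2\omega_1t+\cos^2(\omega_2t+\psi)\big)^{(p+1)/2}$$
is a nonconstant function of $\psi$.

*Proof.* Shifting $t$ and $\psi$ by constants, we may replace both cosines by sines. The expression then equals $2^q(1-Y)^q$, where $q=(p+1)/2\in(1,2)$ and
$$Y=\frac12+\frac18\sum_\pm\Big(e^{\pm2i\omega_1t}+e^{\pm2i(\omega_2t+\psi)}\Big)\in[0,1].$$
The binomial series $(1-Y)^q=1-qY+\sum_{j\ge2}c_jY^j$ converges uniformly on $[0,1]$. All $c_j$ are positive because $1<q<2$.

The mean of $Y$ is $1/2$. The mean of each $Y^j$ is a trigonometric polynomial in $\psi$ with nonnegative Fourier coefficients. For $j=k+l$, the coefficient of $e^{2il\psi}$ is positive, since $(e^{-2i\omega_1t})^k(e^{2i(\omega_2t+\psi)})^l=e^{2il\psi}$. Hence the mean of $(1-Y)^q$ has a positive Fourier coefficient of order $2l$, and is nonconstant. ∎
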